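# Stability-Inducing Sharing Rules for WLANs with Arbitrary Coverage and Quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controlled matching game of Touati et al., access points (APs) and users form cells and divide the worth of each cell by Nash bargaining. This choice rests on a theorem of Pycia: if every AP covers every user and the quotas satisfy some conditions, no other regular rule guarantees a core stable association. Real coverage graphs, however, are sparse. For every coverage graph and all quotas, we determine which rules with continuous, strictly increasing and unbounded shares give a core stable association whatever the worths. They are exactly the rules that are consistent around every odd ring of cells. Equivalently, each biconnected component of the graph is a one-to-one market, follows Nash bargaining up to an explicit exemption for the APs, or belongs to one exceptional "twisted" family. As an application, we consider schedulers that use only the rates of their own cell. If such a scheduler is stable for all rates and all controls, it reproduces the 802.11 anomaly between any two users of a cell that lie on a cycle through its AP.

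**Index Terms:** Matching games, core stability, sharing rules, Nash bargaining, coverage graph, 802.11.

## I. Introduction

Touati, El-Azouzi, Coupechoux, Altman and Kelif [1] model user association in IEEE 802.11 networks as a matching game with complementarities and peer effects. A controller modifies the worths of the cells to balance the load. A sharing rule divides each worth, and the players then form a core stable structure. The mechanism therefore needs a rule for which such a structure exists whatever the controller does. By a theorem of Pycia [2], Nash bargaining has this property, and under regularity conditions no other rule does.

The second statement assumes that every AP can serve every user. It fails in a one-to-one market, and also when the coverage graph is a tree, since every rule is then stable. A WLAN lies between these extremes. This raises two questions. On a given coverage graph, which sharing rules guarantee stability? Do they leave room to remove the 802.11 anomaly, by which slow users reduce the throughput of fast ones?

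### A. Related Work

Gale and Shapley [3] prove that one-to-one markets always have a stable matching. Other conditions on the family of coalitions also give existence for all preferences. Examples are trees [4], balanced firm-worker hypergraphs [5], and the conditions derived from kernels in perfect graphs [6]. These results do not cover a coverage graph with a cycle through a multi-user AP, because such a cycle allows an empty core.

A second line of work restricts the preferences. Farrell and Scotchmer [7] assume a common ranking of the coalitions. The closest work to ours is Pycia's [2]. In many-to-one markets, his characterization requires complete coverage, at least two APs, and quotas between two and the number of users minus one. His supplement discusses relaxations of his assumptions.

Gallo and Inarra [8] and Alcalde-Unzu et al. [9] weaken the regularity of the rule when all coalitions are feasible. The authors of [9] characterize the rules that induce non-circular preferences. They also show that this property is not necessary for stability, by treating the grand coalition differently. Iwase et al. [10] study the computation of stable matchings when the utilities of firms and workers are specified independently. To our knowledge, no necessary and sufficient condition on the sharing rule was known for general coverage graphs.

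Odd rings are the classical obstruction in the roommates problem [11]. Our proofs also use Jacob's gluing theorem [12], with the argument of [13], and the comparative statics of marriage markets [14]. The last step is inspired by equilibrium theory for indivisible goods [15], [16].

### B. Contributions

For rules with continuous, strictly increasing and unbounded shares, we obtain the following results.

- For every coverage graph and all quotas, odd rings are the only obstruction to stability for all worths.
- We list the stability-inducing rules explicitly. The list includes the cases of Gale–Shapley and Pycia. It also includes rules that are not pairwise aligned, for which we give new existence proofs.
- We determine when α-fair scheduling with throughput payoffs is stable under every control. We also show where a cell-by-cell scheduler must keep the anomaly.

Sections II and III define the game. Section IV states the characterization, and Section V applies it to scheduling. The proofs are in the appendices.

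## II. System Model

The *coverage graph* $G$ is a finite bipartite graph on the users $\mathcal W$ and the APs $\mathcal F$. User $w$ is adjacent to AP $f$ when its data rate $\theta_{wf}$ is positive. Each AP has a quota $q_f\ge1$. It is a *unit* AP if $q_f=1$ and a *large* AP otherwise.

A *cell* consists of an AP $f$ and between 1 and $q_f$ of its neighbors. A cell with one user is a *link*, and we identify it with an edge of $G$. A cell of a unit AP is a *unit cell*.

A *scale* is an increasing bijection of $[0,\infty)$. A *sharing rule* $D$ gives a scale $D_{i,C}$ for each cell $C$ and each $i\in C$, with $\sum_{i\in C}D_{i,C}(y)=y$. This is the regularity assumed in [1, Proposition 1]. Given worths $v(C)\ge0$, player $i$ receives $D_{i,C}(v(C))$ in $C$. An unmatched player receives 0.

A *structure* is a set of disjoint cells. A cell *blocks* a structure if all its members strictly gain by forming it. A structure is *core stable*, or simply stable, if no cell blocks it.

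**Definition 1 (Stability-inducing rule).** The rule $D$ is *stability-inducing* if a stable structure exists for every $v$.

Equivalently, no control transformation of the worths can empty the core.

## III. Matching Game Formulation

### A. Levels and Nash Bargaining

For $i,j\in C$, the *transfer* $\tau^C_{ij}=D_{j,C}\circ D_{i,C}^{-1}$ gives the payoff of $j$ as a function of the payoff of $i$.

A *system* $\chi$ assigns a scale $\chi_i$ to each player of some set. The *level* of $i$ in $C$ is $\chi_i(D_{i,C}(v(C)))$. Players $i$ and $j$ are *$\chi$-aligned in $C$* if their levels agree for every worth, that is, if $\tau^C_{ij}=\chi_j^{-1}\circ\chi_i$.

The scale $\chi_i$ is the fear of ruin $u_i/u_i'$ of the log-concave utility $u_i(x)=\exp\int_1^x dy/\chi_i(y)$. By the first-order conditions, a group of players is aligned exactly when it divides its total payoff by Nash bargaining with these utilities.

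### B. Rings

**Definition 2 (Ring).** A *ring* is a cyclic sequence of cells $C_1,\dots,C_k$, with $k\ge3$, such that $C_m\cap C_{m+1}=\{i_m\}$ for distinct players $i_1,\dots,i_k$, and non-consecutive cells are disjoint. It is *odd* if $k$ is odd. It is *flat* if
$$\tau^{C_k}_{i_{k-1}i_k}\circ\cdots\circ\tau^{C_2}_{i_1i_2}\circ\tau^{C_1}_{i_ki_1}=\mathrm{id}.$$

The transfer along a path of $G$ is defined by the same composition over its links. A cycle of $G$ is an even ring of links. If it passes through a large AP, *merging* its two links at that AP into one cell gives an odd ring.

### C. Clusters

A *cluster* is a biconnected component of $G$, that is, a maximal 2-connected subgraph or a bridge. A *cell of the cluster* $B$ is a cell with at least two members in $B$. Its AP then lies in $B$. When working in $B$, we ignore all players outside $B$.

**Definition 3 (Closed cell).** A cell of $B$ with a large AP $f$ is *closed* if every path in $B$ from $f$ to another large AP contains one of its users. Unit cells are not closed.

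## IV. Existence of Core Stable Structures

**Definition 4 (Nash type).** The rule is of *Nash type* on $B$ if there is a system on $B$ under which, in every cell of $B$, the users are aligned with each other, and the AP is aligned with them unless the cell is closed.

**Definition 5 (Twisted type).** Suppose that $B$ has exactly two large APs $f,g$, and that $B-f-g$ has exactly two components $K_1,K_2$, called *sides*. A cell *closes* $K_i$ if every $f$–$g$ path through $K_i$ contains one of its users. The rule is of *twisted type* on $B$ if the following conditions hold.

- **(T1)** Each side $K_i$ contains a player $x_i$ lying on every $f$–$g$ path through $K_i$.
- **(T2)** Each of $f,g$ has exactly one neighbor in at least one side.
- **(T3)** There are systems $\chi^{-f}$ on $B-f$ and $\chi^{-g}$ on $B-g$ that both align the unit cells. In every cell of $f$, the users are $\chi^{-f}$-aligned. If a cell of $f$ does not close one side, then $f$ is $\chi^{-g}$-aligned with the users of that cell in the other side. The same holds with $f$ and $g$ exchanged.

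**Theorem 1.** *For every coverage graph, all quotas and every sharing rule as in Section II, the following are equivalent.*

1. *The rule is stability-inducing.*
2. *Every odd ring is flat.*
3. *On every cluster that contains a large AP, the rule is of Nash type or of twisted type.*

*Proof.* Appendix A shows (1)⇒(2)⇒(3), and Appendix B shows (3)⇒(1). ∎

Suppose that all quotas are at least two, as in [1]. A cell is then closed exactly when it contains all the neighbors of its AP in the cluster, and the twisted type occurs only on 4-cycles. If moreover the coverage is complete, $|\mathcal F|\ge2$ and $q_f<|\mathcal W|$ for all $f$, both exceptions disappear. We then recover Pycia's characterization.

At the other extreme, if a cluster has a single large AP, all cells of that AP are closed. Its own share is then unrestricted.

**Example 1 (A twisted rule).** Two APs $f,g$ of quota two both cover two users $a,b$. The links $\{f,a\}$, $\{f,b\}$ and $\{g,a\}$ split equally. In $\{g,b\}$, user $b$ gets twice as much as $g$. In $\{f,a,b\}$, user $b$ gets twice as much as $a$, while in $\{g,a,b\}$ the two users get equal shares. This rule is stability-inducing, although $a$ and $b$ can disagree about the two cells they share.

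**Example 2 (Small cells matter).** The implication (2)⇒(1) fails for arbitrary families of cells. Allow only $C_i=\{f_i,w_i,w_{i+1},w_{i+2}\}$ for $i\in\mathbb Z_7$, with equal worths and shares $1:3:2:1$. There is no ring. Yet $C_i$ blocks unless the structure contains $C_i$, $C_{i+1}$ or $C_{i+2}$. A structure has at most two cells, so one of the seven always blocks.

## V. Application to the IEEE 802.11 Anomaly

Time-based fairness is the usual remedy for the anomaly [17], [18]. It is covered by [1] when the payoffs are shares of time. We take the payoffs to be throughputs instead.

Under α-fair time sharing, with $0<\alpha<\infty$, the rule in a cell $C$ of $f$ is
$$D_{i,C}(y)=y\,\frac{\theta_{if}^{1/\alpha}}{\sum_{j\in C}\theta_{jf}^{1/\alpha}},$$
where $\theta_{ff}>0$ is the AP's own rate. Time-based fairness is the case $\alpha=1$.

**Corollary 1.** *This rule is stability-inducing if and only if, on every cluster containing a large AP, the rates of the links factor as $\theta_{wf}=a_wb_f$.*

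*Proof.* In Appendix C. ∎

**Example 3 (A Gaussian tax can empty the core).** For $i\in\mathbb Z_3$, let $f_i$ have quota two and cover $w_i$ at 54 Mbit/s and $w_{i+1}$ at 11 Mbit/s. Each member of a cell $C$ gets its rate divided by $|C|$. Multiply the payoffs by the Gaussian tax $e^{-(|C|-3)^2/(2\sigma^2)}$ of [1], with $\sigma=0.3$.

Every player now prefers any two-user cell to any link. The cells $C_i=\{f_i,w_i,w_{i+1}\}$ intersect pairwise. A structure containing none of them is blocked by each of them, and a structure containing $C_i$ is blocked by $C_{i+1}$.

We next consider general schedulers. A *local scheduler* gives a sharing rule for each choice of link rates, such that $D_{i,C}$ depends only on the rates inside $C$. The rates range independently over a set of positive values.

**Corollary 2.** *Suppose that a local scheduler is stability-inducing for all rates. Let $a,b$ be users of a cell $C$ of $f$ that are connected in $G-f$. Then $\tau^C_{ab}$ does not depend on the rates.*

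*Proof.* In Appendix C. ∎

The throughput of $a$ cannot exceed $\theta_{af}$. The throughput of $b$ is therefore at most $\tau^C_{ab}(\theta_{af})$, however fast its own link is. This is the 802.11 anomaly.

## VI. Conclusion

We have characterized the regular sharing rules that guarantee a core stable association on a given coverage graph. On clusters with a large AP, Nash bargaining is necessary apart from two exceptions: the AP's share in a closed cell, and the twisted type. Neither exception lets a local scheduler remove the anomaly along a cycle. Bounded shares, which model unsaturated traffic, and decentralized algorithms for the two exceptions remain to be studied.

## Appendix A: Proof of Theorem 1, Necessity

### A. Proof of (1)⇒(2)

Let an odd ring have total transfer $h\ne\mathrm{id}$. Reversing the ring if needed, we have $h(x)<x$ for some $x>0$.

Choose $v(C_1)$ so that $i_k$ gets $x$. For $m<k$, choose $v(C_{m+1})$ so that $i_m$ gets slightly more than in $C_m$. By continuity, $i_k$ gets less than $x$ in $C_k$. Give all other cells worth zero.

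Each $i_m$ now prefers $C_{m+1}$ to $C_m$, so $C_m$ blocks unless $C_m$ or $C_{m+1}$ is formed. A stable structure would contain exactly one of any two consecutive cells. This is impossible for odd $k$. ∎

### B. Proof of (2)⇒(3)

On a bridge with a large AP, every rule is of Nash type. Let $B$ be a 2-connected cluster with a large AP.

If all cycles of a connected graph are flat, the transfer along a path depends only on its ends. Taking for $\chi_i$ the transfer from $i$ to a fixed root then aligns all links. Conversely, if some system aligns all links, then all cycles are flat.

**Lemma 1.** *Assume (2), and let $f\in B$ be large.*

(a) *Some system $\chi^{-f}$ aligns all links of $B-f$.*

(b) *Any such system aligns the users of each cell of $f$.*

(c) *Let $a$ be a user of a cell $C$ of $f$. Suppose that a path in $B$ from $f$ to $a$ passes through another large AP $g$ and meets $C$ only at its ends. Then $f$ and $a$ are $\chi^{-g}$-aligned in $C$.*

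*Proof.* Let $a,b$ be users of a cell $C$ of $f$. An $a$–$b$ path that meets $C$ only at its ends has even length, so it forms an odd ring with $C$. Its transfer therefore equals $\tau^C_{ab}$.

(a) Let $Z$ be a cycle of $B-f$. By 2-connectivity, there are two paths from $f$ to $Z$ that share only $f$ and meet $Z$ only at their last vertices. Let $a,b$ be their first users. The two arcs of $Z$ give two $a$–$b$ paths, each with transfer $\tau_{ab}^{\{f,a,b\}}$. Hence $Z$ is flat. Since $B-f$ is connected, (a) follows.

(b) Join two users of $C$ by a path in $B-f$, cut it at the users of $C$, and apply the first paragraph to each piece.

(c) Merge the two links of the path at $g$, and add $C$. This gives an odd ring. By (a) and (b) applied to $g$, the two connecting players of each cell other than $C$ are $\chi^{-g}$-aligned. Flatness gives the same for $C$. ∎

If $B$ has one large AP, all cells of that AP are closed, and parts (a) and (b) give the Nash type. Assume from now on that it has at least two.

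**Case 1: all cycles of $B$ are flat.** One system $\chi$ aligns all links, and we use it as every $\chi^{-f}$.

Let $C$ be a non-closed cell of a large AP $f$. Some path $R$ joins $f$ to another large AP $g$ and avoids the users of $C$. By 2-connectivity, there are two paths from $g$ to $C$ that share only $g$ and meet $C$ only at their last vertices. If neither ends at $f$, follow $R$ from $f$ until it first meets one of them, and reroute that one to $f$. Together the two paths form a path as in Lemma 1(c). So $f$ is aligned with the users of $C$, and the rule is of Nash type.

**Case 2: some cycle is not flat.** By Lemma 1(a), this cycle contains every large AP of $B$.

Suppose that there are at least three. Cut the cycle at users into three arcs, each containing a chosen large AP. Let $s_j$ be the transfer of arc $j$, and let $t_j$ be its transfer after merging at the chosen AP. Write products in path order and set $h=s_1s_2s_3$. The four odd rings obtained by merging give
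$$t_1s_2s_3=s_1t_2s_3=s_1s_2t_3=t_1t_2t_3=\mathrm{id}.$$
The first three relations give $t_1=h^{-1}s_1$, $t_2=s_1^{-1}h^{-1}s_1s_2$ and $t_3=(s_1s_2)^{-1}$. The fourth then gives $h^{-2}=\mathrm{id}$. An increasing involution is the identity, so the cycle is flat, a contradiction.

There are thus exactly two large APs $f,g$. Each component $K$ of $B-f-g$ is adjacent to both. Both systems align the links of $K$, so there is one scale $\phi_K$ with $\chi_i^{-f}=\phi_K\circ\chi_i^{-g}$ for all $i\in K$. The $\phi_K$ are not all equal. Otherwise, extending $\chi^{-f}$ to $f$ by $\phi_K\circ\chi_f^{-g}$ would align all links of $B$.

We use the following observation, which also holds with $f$ and $g$ exchanged.

(∗) *Let $a,b$ be neighbors of $f$ in components with different $\phi_K$. In the cell $\{f,a,b\}$, Lemma 1(c) cannot apply to both $a$ and $b$.*

Indeed, $a$ and $b$ would then be aligned in both systems, which forces the two scales $\phi_K$ to agree.

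*Condition (T1).* Suppose that there are three internally disjoint $f$–$g$ paths. Replacing one if needed, we may assume that two of them lie in components with different $\phi_K$. Let $a,b$ be their first users. Going from $f$ to $g$ along the third path and returning to $a$ or to $b$ contradicts (∗). Hence there are exactly two components, and Menger's theorem gives (T1).

*Condition (T2).* Suppose that $f$ has at least two neighbors in each side. A shortest $f$–$g$ path through a side contains only one neighbor of $f$. Choose neighbors $a\in K_1$ and $b\in K_2$ off these two paths. We can go to $g$ along the path through $K_1$ and continue to $b$ inside $K_2$. The same works for $a$, contradicting (∗). The argument for $g$ is identical.

*Condition (T3).* Only the alignment of the AP remains to be checked. Let a cell of $f$ have users in $K_2$ and not close $K_1$. Go from $f$ to $g$ through $K_1$ avoiding its users, and continue inside $K_2$ to the first of its users. Lemma 1(c) aligns $f$ with this user under $\chi^{-g}$. The users of the cell in $K_2$ are aligned under $\chi^{-f}$, hence also under $\chi^{-g}$. The other cases are symmetric. ∎

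## Appendix B: Proof of Theorem 1, Sufficiency

### A. Reduction to One Cluster

For a fixed structure, stability is a closed condition on $v$, and there are finitely many structures. It is therefore enough to treat a dense set of $v$. We assume that all worths are positive and that, in each of the finitely many systems given by (3), levels in different cells are different.

Call a set $V$ of players *solvable* if, for every set of cells, the game on $V$ whose coalitions are their nonempty traces $C\cap V$ has a stable structure. A trace keeps the payoffs of its cell, and traces of different cells are regarded as different coalitions.

**Lemma 2 ([12], [13]).** *Let $V_1,V_2$ be solvable, with $V_1\cap V_2=\{z\}$. If every cell meeting both sets contains $z$, then $V_1\cup V_2$ is solvable.*

*Proof.* Take a stable structure $\mu_1$ on $V_1$. If it uses a cell $C_1\ni z$, delete $C_1$ and take a stable structure $\mu_2$ for the remaining cells. Continue until some $\mu_{r+1}$ leaves $z$ unmatched.

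On $V_2$, take a stable structure $\nu$ for $C_1,\dots,C_r$ together with the cells avoiding $z$. Combine $\nu$ with $\mu_j$ if it uses $C_j$, and with $\mu_{r+1}$ otherwise. Every cell was present in one of the two combined games, so none blocks. ∎

Cells are connected, and each component of $G$ is built by gluing clusters at cut vertices. So it suffices to show that every cluster $B$ is solvable.

One-player traces act as reservation payoffs. We delete the cells that give some member less than its best such trace, solve the remaining game, and give the unmatched players their best such traces. We may thus fix an arbitrary set of cells of $B$, and all cells below belong to this set. If $B$ has no large AP, a stable structure exists by [3].

### B. Two Tools

Let $U$ be a set of user–AP pairs. Each pair has a positive level common to its two members, and intersecting pairs have different levels. For a set $X$ of players, define $\gamma(X)$ as follows: remove $X$, scan $U$ by decreasing level, and take each pair whose members are both free. Unmatched players have level 0.

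Let $f$ be an AP that appears in no pair of $U$, and suppose that the users of each cell of $f$ have a common level. Such a cell $C$, of level $\ell$, is *available* if all its users have level below $\ell$ in $\gamma(\emptyset)$. Put $\mu_C=\{C\}\cup\gamma(C)$. We also count the empty choice as available, with $\mu_\emptyset=\gamma(\emptyset)$.

**Lemma 3.**

(a) *Adding users to $X$ weakly raises the levels of the remaining users and weakly lowers those of the remaining APs. Adding APs has the opposite effect.*

(b) *If $C$ is available, then $\gamma(C)$ and $\gamma(\emptyset)$ agree above its level. The structure $\mu_C$ gives every user at least its level in $\gamma(\emptyset)$. It is blocked by no pair of $U$ and by no unavailable cell of $f$.*

*Proof.* (a) We claim that, throughout the scan, the run with more users removed has a subset of the free users and a superset of the free APs. A pair taken only in the original run has a user that is not free in the other run. A pair taken only in the other run has an AP that is not free in the original run. Both inclusions are therefore preserved. Removing APs is symmetric.

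(b) The structure $\mu_C$ results from the scan with $C$ inserted at its level. This gives the agreement and excludes blocking pairs. The bound on the users follows from (a) and availability, and it excludes unavailable cells. ∎

The second tool describes closed cells. For a large AP $f$, let $S_f$ be the set of its neighbors from which another large AP can be reached in $B-f$ without meeting another neighbor of $f$. On any path from $f$ to another large AP, the last neighbor of $f$ lies in $S_f$. Hence a cell of $f$ is closed if and only if it contains $S_f$.

Let $Y_f$ be the component of $f$ in $B-S_f$. It contains no other large AP. The cells that meet $Y_f$ are called *local* to $f$, and they lie in $Y_f\cup S_f$.

For distinct large APs $f,g$, we have
$$Y_f\cap(Y_g\cup S_g)=\emptyset.\tag{1}$$
Otherwise some path from $g$ to $Y_f$ lies in $Y_g$, except possibly for its last vertex. This path crosses $S_f$ at a user of $Y_g$, and then $f\in Y_g$, which is impossible.

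A closed cell of $f$ is *sound* if it belongs to a stable structure of the game formed by the local cells of $f$.

### C. Clusters of Nash Type

Define the level of a cell as the common level of its users. Scan the non-closed cells and the sound cells by decreasing level.

- Take a non-closed cell if all its members are free.
- At a sound cell $E$ of $f$, *settle* $f$ if it is not yet settled and all users of $S_f$ are free. To do so, discard the local cells of $f$ taken so far, install a stable local structure containing $E$, and mark all of $Y_f\cup S_f$ as no longer free.

The discarded cells lie inside $Y_f$. By (1), an installed structure is never disturbed later. Players outside the settled sets $Y_f$ keep the first cell they receive.

Let $\mu$ be the result. The local cells of a settled AP do not block $\mu$. Any other non-closed cell either belongs to $\mu$ or has a member matched at a higher level. It remains to exclude a blocking closed cell $E$ of an unsettled AP $f$.

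Let $U$ consist of the local unit cells of $f$ and some dummy pairs. For each $s\in S_f$ that $\mu$ matches by a non-local cell, we add a pair of the same level joining $s$ to a new AP.

Let $R$ be the cell of $f$ in $\mu$, possibly empty, and let $\lambda$ be its level, with $\lambda=0$ if it is empty. On $Y_f\cup S_f$, our algorithm acts as the scan of $U$ with $R$ inserted. So $R$ is available and $\mu$ agrees there with $\mu_R$. By Lemma 3(b), $E$ is available. Moreover, no non-closed cell of $f$ with level above $\lambda$ is available, since the algorithm would have taken it.

Consider the available closed cells of $f$ that give every user of $S_f$ at least as much as $E$ does. Let $E^*$ be the one that $f$ likes best. The structure $\mu_{E^*}$ contains no dummy pair, because $S_f\subseteq E^*$.

Suppose that a local cell $C$ blocks $\mu_{E^*}$. By Lemma 3(b), $C$ is an available cell of $f$. The AP prefers it to $E^*$, hence to $R$. If $C$ were non-closed, its level would exceed $\lambda$, because $f$ is aligned in non-closed cells. This has been excluded. So $C$ is closed, and both $f$ and the users of $S_f$ prefer it to $E^*$. This contradicts the choice of $E^*$.

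Thus $E^*$ is sound. The users of $S_f$ have lower levels in $\mu$ than in $E^*$, so they were free when $E^*$ was scanned. Then $f$ would have been settled, a contradiction. Hence $\mu$ is stable.

### D. Clusters of Twisted Type

We cut $B$ at $x_1,x_2$ and let the two halves compete for these two players.

Let $H_f$ consist of $x_1,x_2$ and the component of $f$ in $B-x_1-x_2$, and define $H_g$ likewise. By (T1) and 2-connectivity, these halves cover $B$ and share only $x_1,x_2$. Each cell lies in exactly one half.

On an $f$–$g$ path, no neighbor of $f$ comes after $x_i$. Hence $x_i\notin Y_f$, and likewise $x_i\notin Y_g$. On each side, the two systems differ by a common scale. Comparisons of levels within a side therefore do not depend on the system.

**Demand of a half.** List the *options* of $x_i$ by increasing payoff: first staying alone, then its cells. Let $n_i$ be their number. For an integer point $k\in[0,n_1]\times[0,n_2]$, delete the lowest $k_i$ options of each $x_i$.

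In $H_f$, apply Lemma 3 to the remaining unit cells, separately on each side. A cell of $f$ is *eligible* if it is undeleted and is available on each side where it has users.

Fix a priority order that does not depend on $k$. The sound cells come first, with soundness defined before any deletion. The non-closed cells follow, in the order of preference of $f$. The empty choice comes last. Select the first eligible choice $C$.

We claim that $\mu_C$ is stable for the undeleted cells of $H_f$. No unit cell blocks it, by Lemma 3(b).

- Suppose that $C$ is sound. A stable local structure containing $C$ must coincide with the greedy matching on $Y_f\setminus C$, where nothing is deleted. It is thus the restriction of $\mu_C$, so no cell of $f$ blocks.
- Suppose that no sound cell is eligible. Let $C'$ be the favorite of $f$ among all its eligible choices. By Lemma 3(b), $\mu_{C'}$ is stable. If $C'$ were closed, each deleted local cell would contain some $x_i\in S_f\subseteq C'$ who prefers $C'$, and $C'$ would be sound. So $C'$ is not closed, and $C'=C$.

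Let $d_i^f(k)$ be 1 if $\mu_C$ matches $x_i$, and 0 otherwise. Define $d_i^g(k)$ in the same way. Set $\varepsilon=1$ if $x_1,x_2$ are both users or both APs, and $\varepsilon=-1$ otherwise.

**Lemma 4.** *Let $k_1<n_1$ and $k_2<n_2$, and let $p_i$ be the payoff of $x_i$ in its $(k_i+1)$-th option. Suppose that increasing $k_1$ by one changes $d_2^f$ by $\delta\ne0$. Then $d_1^f$ does not increase, and*
$$\chi_{x_2}(p_2)\le\chi_{x_1}(p_1),$$
*where $\chi=\chi^{-f}$ if $\delta=-\varepsilon$, and $\chi=\chi^{-g}$ if $\delta=\varepsilon$. The same holds after exchanging the two sides or the two APs.*

*Proof.* The step deletes a cell $e\ni x_1$ of $H_f$. The unit cells of $K_2$ are unchanged, so the selection must change. Let $P$ be the one of the two selected choices with higher priority, and let $R$ be the other. Then $P$ is eligible at only one of the two points. Write $\ell_i(C)$ for the level of the users of $C$ in $K_i$, and $\ell_f(C)$ for the level of $f$.

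*Side 1.* If $e$ is a cell of $f$, then $x_1$ is a user and $P=e$ is selected before the step.

Otherwise $e$ is a unit cell. It belongs to $\gamma(\emptyset)$ before the step, or nothing would change. Since $e$ is the lowest remaining option of $x_1$, deleting it has the same effect on $\gamma(\emptyset)$ as removing $x_1$. Nothing changes above the level of $e$, so $P$ has users in $K_1$ below that level. Lemma 3 now gives two cases. If $x_1$ is a user, $P$ is selected before the step, and $\mu_P$ matches $x_1$. If $x_1$ is an AP, $P$ is selected after the step, and $\mu_P$ leaves $x_1$ unmatched.

In all cases $d_1^f$ does not increase, $P$ is selected before the step exactly when $x_1$ is a user, and
$$\ell_1(P)\le\chi_{x_1}(p_1).\tag{2}$$

*Side 2.* Exactly one of $P,R$, say $A$, gives $x_2$ a different status, matched or unmatched, from its status in $\gamma(\emptyset)$. Call the other one $A'$. By Lemma 3, $A$ makes $x_2$ matched if it is a user, and unmatched if it is an AP. Also, $A$ has users in $K_2$, and
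$$\ell_2(A)\ge\chi_{x_2}(p_2).\tag{3}$$
Otherwise $x_2\notin A$, and the scan would be unchanged on all remaining cells of $x_2$.

Next, $A'$ does not close $K_2$. Suppose that it does. If $x_2\in A'$, then $x_2$ is a user matched under both choices, which is impossible. If $x_2\notin A'$, the component of $x_2$ in $K_2-A'$ contains no neighbor of $f$. Then $x_2$ has the same status in $\gamma(A')$ as in $\gamma(A\cup A')$. By Lemma 3(a), this is its status under $A$, again a contradiction.

*Case $A=P$.* Here $\delta=-\varepsilon$. The users of $P$ on the two sides are $\chi^{-f}$-aligned, so (2) and (3) give the inequality.

*Case $A=R$.* Here $\delta=\varepsilon$, and we measure levels in $\chi^{-g}$. Since $P$ does not close $K_2$, it is non-closed. By the priority order, $R$ is also non-closed, and $f$ prefers $P$. By (T3),
$$\ell_f(R)<\ell_f(P)=\ell_1(P).$$
If $R$ does not close $K_1$, then $\ell_f(R)=\ell_2(R)$ by (T3), and (2) and (3) finish the proof.

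Suppose instead that $R$ closes $K_1$. It then does not close $K_2$, although it has a user there. So $f$ has at least two neighbors in $K_2$. By (T2), it has a single neighbor in $K_1$, which belongs to both $P$ and $R$. By (T3), $\ell_1(R)=\ell_f(R)<\ell_1(P)$.

At the point where $R$ is selected, $P$ therefore meets the conditions for eligibility on side 1. The conditions on side 2 are the same at both points. So $P$ is eligible at both points, a contradiction. ∎

**Clearing the market.** Define the excess demand
$$z_i(k)=d_i^f(k)+d_i^g(k)+\mathbf 1[k_i=0]-1,\qquad i=1,2.$$

Suppose that $z(k)=0$. If $k_i=0$, then $x_i$ is unmatched in both halves and no cell was deleted on its account. If $k_i>0$, then $x_i$ is matched in exactly one half, and it prefers its cell to its lowest $k_i$ options. The union of the two structures is thus a structure that no deleted cell blocks. No undeleted cell blocks it either, because each half is stable. It remains to find a zero of $z$.

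We have $z_i\ge0$ when $k_i=0$, and $z_i=-1$ when $k_i=n_i$. Extend $z$ bilinearly on each unit square. By the Poincaré–Miranda theorem, the extension has a zero. Take the smallest face of the grid containing this zero. A convex combination of the values of $z$ at its corners, with positive weights, then vanishes.

If each $z_i$ takes at most two consecutive integer values at these corners, all the corners are zeros. This covers vertices, edges, and squares whose two deleted options are cells of the same half.

On any other square, with lower corner $k$, the two steps affect different summands of $z$. Hence
$$0=z(k)+s\,a+t\,b,\qquad 0<s,t<1,$$
where $a,b\in\{-1,0,1\}^2$ are the increments in the two directions. Since $z(k)$ is integral, each coordinate $i$ satisfies one of the following:

- $a_i=b_i=0$, and $z_i$ vanishes at all four corners;
- $a_ib_i=-1$, and $z_i$ vanishes at $k$ and $k+(1,1)$;
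- $a_ib_i=1$, and $z_i$ vanishes at the other two corners.

Some corner is therefore a zero of $z$, unless $a_1b_1a_2b_2=-1$.

Suppose that this equality holds. Then $a_2,b_1\ne0$, so neither deleted option is staying alone. The two options are cells of different halves, say $H_f$ for the first direction and $H_g$ for the second. Lemma 4 gives $a_1=b_2=-1$, and so $a_2=-b_1$.

Exchanging $f$ and $g$ exchanges the two systems in Lemma 4. Since the signs are opposite, both applications of the lemma use the same system $\chi$. They give $\chi_{x_1}(p_1)=\chi_{x_2}(p_2)$. This is impossible, because levels in different cells are different.

So $z$ has an integer zero and $B$ is solvable. This completes the proof of Theorem 1. ∎

## Appendix C: Proofs of the Corollaries

### A. Proof of Corollary 1

If the rates factor on $B$, the scales $\chi_w(x)=x\,a_w^{-1/\alpha}$ and $\chi_f(x)=x\,(b_f/\theta_{ff})^{1/\alpha}$ align every cell of $B$. Theorem 1 then gives stability.

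Conversely, let the rule be stability-inducing. Rates always factor on a bridge, so let $B$ be a 2-connected cluster with a large AP $f$. The cycles of $B-f$ are flat by Lemma 1(a). Under this rule, merging two links at $f$ does not change the transfer. The cycles through $f$ are therefore flat as well.

Around every cycle of $B$, the alternating product of the rates thus equals one. We define $a_w$ and $b_f$ along a spanning tree, and this identity extends the factorization to the other links. ∎

### B. Proof of Corollary 2

The players $a,b,f$ lie on a cycle, hence in one 2-connected cluster $B$. Fix an $a$–$b$ path in $B-f$. By Lemma 1(a) and (b), $\tau^C_{ab}$ equals the transfer along this path, for every choice of rates. The former depends only on rates at $f$, and the latter only on rates at other APs. Both are therefore independent of the rates. ∎
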